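# Adiabatic Markov Decision Process: Optimal Schedules and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adiabatic evolution moves the transition matrices of a finite Markov chain or Markov Decision Process (MDP) along a line segment according to a schedule. We ask how many steps are needed if the system starts in equilibrium and must stay $\varepsilon$-close to its current equilibrium throughout. Closeness is measured in total variation for a chain, and by the span stopping test for Value Iteration. We assume mixing time at most $\tau$ along the segment, under every sequence of decision rules. The known order for the uniform schedule is $\tau^2/\varepsilon$. We prove that the optimal worst-case order is $\tau^{3/2}/\varepsilon$. One explicit schedule achieves it, without reversibility and for any number of states, and on some systems no schedule does better. For chains with at most $n$ states, we determine the worst-case order up to absolute constants. It is
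$$\frac{\tau}{\varepsilon}\min\Big\{\sqrt\tau,\ n\log\Big(2+\frac{\tau}{n^2}\Big)\Big\}\qquad\text{or}\qquad\frac{\tau}{\varepsilon}\min\Big\{\sqrt\tau,\ \sqrt{n\log\Big(2+\frac{\tau}{n}\Big)},\ n\Big\},$$
according as the schedule is chosen before or after the matrices are known. The first formula also holds for Value Iteration under a one-step contraction condition. The lower bounds hold for $n\ge4$ and $\varepsilon\le1/60$, and the extremal systems are built from queues.

## 1 Introduction

### 1.1 Markov Decision Process

In an MDP, a controller's actions determine both its rewards and the law of the next state. Value Iteration approximates the optimal average reward by repeating the Bellman update $v\mapsto Lv$. It has a simple stopping test: if the span of $Lv-v$ is at most $\varepsilon$, then the greedy decision rule is $\varepsilon$-optimal [1]. In a fixed environment with mixing time $\tau$, this span halves every $\tau$ updates.

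### 1.2 Non-stationary Environment

Duong, Nguyen-Huu and Nguyen [2] run one Bellman update per time step while the environment evolves as
$$P_k^d=\Phi(k)P_0^d+(1-\Phi(k))P_f^d\qquad\text{for every decision rule }d.\tag{1}$$
Each greedy rule is used immediately, so accuracy matters at every step. This raises the basic question of adiabatic theory: how quickly can $\Phi$ go from $1$ to $0$ without the system falling behind, and which $\Phi$ is best?

### 1.3 Related Work

Kovchegov [3] proved that order $\tau^2/\varepsilon$ uniform steps bring a chain close to its final stationary distribution. Bradford and Kovchegov [4] showed that this is sharp, and obtained exponents $(m+1)/m$ for schedules that flatten at the end. Those results constrain only the final distribution.

Bradford, Kovchegov and Nguyen [5] introduced the stable adiabatic time, which constrains every step, and proved the bound $O(\tau^4/\varepsilon^3)$. Bradford [6] reduced this to order $\tau^2/\varepsilon$ on a fixed state space and showed sharpness for the uniform schedule. In [3–6] the mixing time is measured at accuracy $\varepsilon/2$. For Value Iteration with contraction coefficient $\gamma$, the estimates of [2] likewise give order $(1-\gamma)^{-2}/\varepsilon$. Costa et al. [7] recently studied tracking and geometric schedules for reversible chains. Adapting the schedule is a familiar idea in quantum computation [8].

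Several of our tools have precedents:

- Information on path space gives square-root bounds on static sensitivity [9].
- Summing variances along a trajectory saves a square root of the horizon in sample complexity [10].
- Leighton and Rivest [11] applied the Markov chain tree theorem to finite-memory estimation of a coin's bias.
- Convexity of a log-partition function yields short annealing schedules [12].
- Our queue tests are random-walk tests of the kind used in [13].
- The potential behind (11) is related to Doob's upcrossing inequality and to the weight lemma of [14].

### 1.4 Our Contribution

Theorem 1 shows that the tracking error is $O(\tau^{3/2})$ times the speed of the transition probabilities in Hellinger distance. Consequently, $\Phi(k)=\cos^2(\pi k/2T)$ needs only $T=O(\tau^{3/2}/\varepsilon)$ steps. This holds for (1), and for any evolution with three bounded derivatives and mixing time at most $\tau$.

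Theorems 2 and 3 give the two formulas in the abstract, for $n\ge4$ and $\varepsilon\le1/60$. Their lower bounds cover all schedules, including those that jump or reverse direction. For Value Iteration, the formula involving $n$ uses the contraction condition of [2]. With a schedule chosen after the matrices are known, we determine the order for Value Iteration only when $n\ge\tau$.

Section 2 gives background. Section 3 formulates the problem and proves the main results. Section 4 analyzes the queuing systems used for the lower bounds, and Section 5 concludes.

## 2 Mathematical Preliminaries

Logarithms are natural. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Markov Decision Process

#### 2.1.1 Definitions

An MDP has $n$ states, finite action sets, rewards $r(x,a)\in[0,1]$ and a kernel $P(\cdot|x,a)$. A decision rule $d$ induces a matrix $P^d$ and a reward vector $r^d$. A Markov chain is the case of one action. Transient states are allowed.

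Let $e$ be the all-ones column vector, $sp(v)=\max v-\min v$, and $\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$. The delta coefficient of a stochastic matrix is
$$\delta(R)=\max_{x,y}\|R(x,\cdot)-R(y,\cdot)\|.$$
It is convex and submultiplicative. It satisfies $sp(Rv)\le\delta(R)sp(v)$ and $\|\mu R-\nu R\|\le\delta(R)\|\mu-\nu\|$. The gamma coefficient $\gamma(P)$ is the largest distance between the rows of any two state-action pairs, so $\delta(P^d)\le\gamma(P)$.

**Definition 1 (Mixing time).** *A kernel has mixing time at most $\tau\in\{1,2,\dots\}$ if $\delta(P^{d_1}\cdots P^{d_\tau})\le1/2$ for all decision rules $d_1,\dots,d_\tau$.*

By convexity, randomized rules obey the same bound. For a chain, the least such $\tau$ is within a factor of two of the usual mixing time at accuracy $1/4$, and the stationary distribution is unique. Throughout, put
$$\rho=\frac1{\tau+1},\qquad\beta=1-\rho.$$
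Since $\beta^\tau\le1/2$, the condition $\gamma(P)\le\beta$ implies mixing time at most $\tau$.

#### 2.1.2 Value Iteration

Let $Lv=\max_d\{r^d+P^dv\}$, and let $g$ be the optimal average reward. A rule attaining the maximum is called greedy for $v$.

**Proposition 1.** *Suppose the mixing time is at most $\tau$. For every $v$, both $g$ and the average reward of a greedy rule lie between $\min(Lv-v)$ and $\max(Lv-v)$. If $sp(Lv-v)\le1$, then $sp(v)\le4\tau$.*

*Proof.* See Appendix A.

### 2.2 Hellinger Distance

For probability vectors, let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. This metric dominates $\|p-p'\|$ and does not increase when a common kernel is applied. Its square is jointly convex. For matrices and kernels, $H$ denotes the maximum over corresponding rows.

**Proposition 2.** *For stochastic matrices $R_i,R_i'$,*
$$H(R_1\cdots R_m,\ R_1'\cdots R_m')^2\le\sum_iH(R_i,R_i')^2.\tag{2}$$
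*If chains $P,P'$ have mixing times at most $\tau$, their stationary distributions satisfy*
$$\|\pi-\pi'\|\le2\sqrt\tau\,H(P,P').\tag{3}$$
*For any vector $f$ and any $c\in[\min f,\max f]$,*
$$|(p-p')f|\le2H(p,p')\Big(\sum_yp(y)(f(y)-c)^2\Big)^{1/2}+H(p,p')^2sp(f).\tag{4}$$

*Proof.* See Appendix A.

## 3 Adiabatic Markov Decision Process

### 3.1 Preliminaries on Adiabatic-Time Evolution

An *evolution* is a family of kernels $P(s)$, $0\le s\le1$, with fixed states, actions and rewards. It is *linear* if $P(s)=(1-s)P_0+sP_f$. We use the two coordinates
$$\theta(s)=\arcsin\sqrt s,\qquad z(s)=\log\frac{s}{1-s}.$$

**Proposition 3.** *A linear evolution satisfies $H(P(s),P(s'))\le|\theta(s)-\theta(s')|$. For $0<s,s'<1$ it also satisfies $P(s')\le e^{|z(s)-z(s')|}P(s)$ entrywise.*

*For a $C^3$ evolution whose first three derivatives have absolute row sums at most $B$,*
$$H(P(s),P(s'))\le\sqrt{3B}\,|\theta(s)-\theta(s')|.$$

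**Proposition 4.** *Consider a linear evolution of $n$-state chains with unique stationary distributions $\pi_s$. There is a function $0\le V(z)\le n^2/4$ such that*
$$\int_{\mathbb R}V(z)\,dz\le n,\qquad\Big\|\frac{d\pi_s}{dz}\Big\|\le\min\Big\{V(z),\ \tfrac12\sqrt{V(z)}\Big\}.$$

*Proofs.* See Appendix A.

### 3.2 Problem Formulation

A *schedule of length $T$* is any sequence $s_0,\dots,s_T$ in $[0,1]$ with $s_0=0$ and $s_T=1$. It produces kernels $P_k=P(s_k)$. For a linear evolution, this is (1) with $\Phi(k)=1-s_k$.

**Definition 2 (Stability, following [5]).** *Let chains $P_k$ have stationary distributions $\pi_k$. Set $\mu_0=\pi_0$ and $\mu_k=\mu_{k-1}P_k$. The sequence is $\varepsilon$-stable if $\|\mu_k-\pi_k\|\le\varepsilon$ for $0\le k\le T$.*

**Definition 3 (Tracking).** *Let kernels $P_k$ have Bellman operators $L_k$ and optimal average rewards $g_k$. Start from a solution of $L_0v_0=v_0+g_0e$, and set*
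$$v_{k+1}=L_kv_k,\qquad\Delta_k=v_{k+1}-v_k.$$
*The sequence is $\varepsilon$-tracking if $sp(\Delta_k)\le\varepsilon$ for $0\le k\le T$.*

We apply the same terms to schedules, and write $d_k$ for a greedy rule at step $k$. By Proposition 1, tracking implies that $\|\Delta_k-g_ke\|_\infty\le\varepsilon$ and that $d_k$ is $\varepsilon$-optimal for $P_k$.

We consider two classes of linear evolutions with at most $n$ states:

- $\mathcal C(n,\tau)$ consists of chains with mixing time at most $\tau$ for every $s$.
- $\mathcal M(n,\tau)$ consists of MDPs with $\gamma(P_0),\gamma(P_f)\le\beta$, and hence $\gamma(P(s))\le\beta$ for every $s$. This is the setting of [2].

**A Simple Example.** Let $\varepsilon\le1/60$. On states $\{0,1\}$, take $P(s)=\beta I+\rho e\,(1-s,\ s)$. Then
$$\mu_k-\mu_{k-1}=(\pi_k-\mu_k)/\tau.\tag{5}$$
An $\varepsilon$-stable schedule moves $\mu_k$ by at most $\varepsilon/\tau$ per step, so $T\ge\tau/(2\varepsilon)$.

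For tracking, let state $0$ be absorbing with reward $0$. Let state $1$ have reward $1$ and holding probability $\beta s$. The difference $u_k=v_k(1)-v_k(0)$ satisfies $u_0=1$ and $u_{k+1}-u_k=1-(1-\beta s_k)u_k$. Tracking forces $|u_{k+1}-u_k|\le\varepsilon$ and $u_T\ge(1-\varepsilon)(\tau+1)$. Again $T\ge\tau/(2\varepsilon)$.

**Proposition 5.** *For a member of $\mathcal C(n,\tau)$, let $0=\sigma_0,\dots,\sigma_N=1$ satisfy $\|\pi_{\sigma_i}-\pi_{\sigma_{i-1}}\|\le\varepsilon/2$. Holding each of $\sigma_1,\dots,\sigma_N$ for $\tau$ steps gives an $\varepsilon$-stable schedule.*

*Proof.* Inductively, the error is at most $\varepsilon/2$ before a change of parameter, and so at most $\varepsilon$ after it. It cannot increase while the parameter is held, and it halves in $\tau$ steps. ∎

### 3.3 Main Results

**Theorem 1 (Main Result 1).** *Let $P_0,\dots,P_T$ be kernels with common states, actions and rewards, each with mixing time at most $\tau$. Let $0<\varepsilon\le1$ and $\alpha=\varepsilon/300$. Suppose every step satisfies*
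$$H(P_{k-1},P_k)\le\alpha\tau^{-3/2}.\tag{6}$$
*Then the following hold.*

*(a) The sequence is $\varepsilon$-tracking.*

*(b) Let the state move according to $P_k$ at time $k$. Over $T$ steps, applying the rules $d_k$ loses at most $2\varepsilon T+4\tau$ in expected total reward against any policy, even one that knows the whole sequence.*

*(c) If the kernels are Markov chains, the sequence is $\varepsilon$-stable.*

*If $\gamma(P_k)\le\beta$ for all $k$, then (a) and (b) remain true when each step satisfies either (6) or the entrywise bounds*
$$e^{-\alpha/(n\tau)}P_k\le P_{k-1}\le e^{\alpha/(n\tau)}P_k.\tag{7}$$

*Proof.* For $k<0$, set $P_k=P_0$ and $v_k=v_0+kg_0e$. Then $sp(\Delta_k)=0$ for $k\le0$. We prove (a) by induction, treating both versions together. Suppose $sp(\Delta_j)\le\varepsilon$ for all $j<k$. Proposition 1 gives
$$sp(v_j)\le4\tau,\qquad-1\le\Delta_j\le2\qquad(j<k).$$

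First, we write the recursion in linear form. Let $A_j(x,a)=r(x,a)+P_j(\cdot|x,a)v_j$. For $j\le k$,
$$(A_j-A_{j-1})(x,a)=P_j(\cdot|x,a)\Delta_{j-1}+(P_j-P_{j-1})(\cdot|x,a)v_{j-1}.\tag{8}$$
The number $\Delta_j(x)=\max_aA_j(x,a)-\max_aA_{j-1}(x,a)$ lies between the values of (8) at $a=d_{j-1}(x)$ and $a=d_j(x)$. Mixing these two actions therefore gives a randomized rule $c_j$ with
$$\Delta_j=R_j\Delta_{j-1}+\xi_j,\qquad R_j=P_j^{c_j},\qquad\xi_j=(P_j^{c_j}-P_{j-1}^{c_j})v_{j-1}.\tag{9}$$
Mixing actions preserves (6) and (7).

Under either condition, consecutive rows are within $\alpha/\tau$ in total variation. The last term of (8) thus has absolute value at most $4\alpha\le1/2$, and (8) varies by at most $2$ as $a$ varies. Hence both actions used by $c_j$ satisfy
$$v_j(x)-2\le A_{j-1}(x,a)\le v_j(x).$$
Subtracting $r(x,a)+v_{j-1}(x)$ shows that $P_{j-1}(\cdot|x,a)v_{j-1}-v_{j-1}(x)\in[-4,2]$. It follows that $\|R_jv_{j-1}-v_{j-1}\|_\infty\le5$.

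Next, fix a state $x$. Define a chain by $Y_0=x$ and $Y_{i+1}\sim R_{k-i}(Y_i,\cdot)$. Iterating (9) gives
$$\Delta_k(x)=(R_k\cdots R_{k-\tau+1}\Delta_{k-\tau})(x)+\sum_{i<\tau}E\,\xi_{k-i}(Y_i),$$
where sums over $i$ start at $0$. Put
$$f_i=v_{k-i-1}-(\min v_{k-i-1})e,\qquad Z_i=f_i(Y_{i+1})-f_i(Y_i).$$
We have $0\le f_i\le4\tau$ and $|E[Z_i|Y_i]|\le5$. Both the span and the supremum norm of $f_{i+1}-f_i$ are at most $1$.

We bound the increments $Z_i$ in two ways. The identity $Z_i^2=f_i(Y_{i+1})^2-f_i(Y_i)^2-2f_i(Y_i)Z_i$ gives
$$EZ_i^2\le E\big[f_{i+1}(Y_{i+1})^2-f_i(Y_i)^2\big]+8\tau+40\tau.$$
Summing,
$$\sum_{i<\tau}EZ_i^2\le64\tau^2.\tag{10}$$

For the second bound, let $G_i(x)=\sum_y|f_i(x)-f_i(y)|$. Then $0\le G_i\le4n\tau$ and $|G_{i+1}-G_i|\le n$. Consider $E[G_i(Y_{i+1})-G_i(Y_i)\,|\,Y_i]$. The term $y=Y_i$ contributes $E[|Z_i|\,|\,Y_i]$, and Jensen's inequality shows that every other term contributes at least $-5$. Summing over $i$,
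$$\sum_{i<\tau}E|Z_i|\le4n\tau+(5n+n)\tau=10n\tau.\tag{11}$$

For steps satisfying (6), apply (4) with $p=R_{k-i}(Y_i,\cdot)$, $f=f_i$ and $c=f_i(Y_i)$. By (10) and Cauchy–Schwarz, their contribution to $\sum_iE|\xi_{k-i}(Y_i)|$ is at most
$$2\alpha\tau^{-3/2}\cdot\sqrt\tau\cdot8\tau+\tau\cdot\alpha^2\tau^{-3}\cdot4\tau\le17\alpha.$$
A step satisfying (7) has $|\xi_{k-i}(Y_i)|\le\frac{2\alpha}{n\tau}E[|Z_i|\,|\,Y_i]$. By (11), these steps contribute at most $20\alpha$. Since $x$ was arbitrary,
$$sp(\Delta_k)\le\delta(R_k\cdots R_{k-\tau+1})\,\varepsilon+74\alpha.$$

If all gamma coefficients are at most $\beta$, this delta coefficient is at most $\beta^\tau\le1/2$. If instead all steps satisfy (6), compare the product with $P_k^{c_k}\cdots P_k^{c_{k-\tau+1}}$. Corresponding factors are within Hellinger distance $\alpha\tau^{-1/2}$, so by (2) the products are within $\alpha$. The delta coefficient is then at most $1/2+2\alpha\le3/4$. In both cases $sp(\Delta_k)\le3\varepsilon/4+74\alpha\le\varepsilon$, which proves (a).

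For (b), let $X_k$ and $r_k$ be the state and reward under any policy. The definition of $L_k$ gives
$$Er_k\le E[v_{k+1}(X_k)-v_k(X_{k+1})]=E[v_k(X_k)-v_{k+1}(X_{k+1})]+E[\Delta_k(X_k)+\Delta_k(X_{k+1})],$$
with equality for the greedy rules. Sum over $k<T$ and subtract the expressions for the two policies. The difference is at most $sp(v_T)+2\sum_{k<T}sp(\Delta_k)\le4\tau+2\varepsilon T$.

For (c), set $\mu_k=\pi_0$ for $k<0$. By (2), $\|\mu_k-\mu_{k-\tau}P_k^\tau\|\le\alpha$. By (3), $\|\pi_k-\pi_{k-\tau}\|\le2\alpha$. Therefore
$$\|\mu_k-\pi_k\|\le\tfrac12\|\mu_{k-\tau}-\pi_{k-\tau}\|+2\alpha,$$
and the error never exceeds $4\alpha$. ∎

**Corollary 1.** *Consider a linear evolution with mixing time at most $\tau$ for every $s$. For $0<\varepsilon\le1$, the schedule $s_k=\sin^2(\pi k/2T)$ has properties (a)–(c) whenever*
$$T\ge500\,\tau^{3/2}/\varepsilon.$$
*For a $C^3$ evolution as in Proposition 3, with the same mixing bound, $T\ge500\sqrt{3B}\,\tau^{3/2}/\varepsilon$ suffices.*

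*Proof.* Each step changes $\theta$ by $\pi/(2T)$. Apply Proposition 3 and Theorem 1. ∎

**Comments on Theorem 1.** For a linear evolution under this schedule, the online scheme of [2] loses only $O(\tau^{3/2})$ in total, whatever $T$ is. To see this, take $\varepsilon=500\tau^{3/2}/T$ if that is at most $1$, and otherwise bound the loss by $T$.

Lipschitz continuity alone is not enough for Corollary 1. Let $P(s)=\beta I+\rho e\,p(s)$, where $p(s)$ runs at constant speed through the point masses at $0,1,\dots,\tau$. The derivative has absolute row sums at most $2$, and (5) holds. The supports of $p(s)$ and $p(s')$ are disjoint when $|s-s'|\ge2/\tau$. So for $\varepsilon\le1/60$, every $\varepsilon$-stable schedule has length $\Omega(\tau^2/\varepsilon)$.

**Theorem 2 (Main Result 2).** *Let $n\ge4$, $\tau\ge1$ and $0<\varepsilon\le1/60$, and put*
$$U=\min\{\sqrt\tau,\ n\log(2+\tau/n^2)\}.$$
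*The shortest schedule that is $\varepsilon$-stable for all members of $\mathcal C(n,\tau)$ has length $\Theta(\tau U/\varepsilon)$. So does the shortest schedule that is $\varepsilon$-tracking for all members of $\mathcal M(n,\tau)$.*

*Proof.* For the upper bounds, Corollary 1 gives $O(\tau^{3/2}/\varepsilon)$. This suffices when $\tau\le2n^2$.

Otherwise, let $\sigma=n^2/\tau$ and $\alpha=\varepsilon/300$. Cross $[0,\sigma]$ and $[1-\sigma,1]$ in steps of at most $\alpha\tau^{-3/2}$ in $\theta$. Cross $[\sigma,1-\sigma]$ in steps of at most $\alpha/(n\tau)$ in $z$. Each outer interval has $\theta$-length at most $\frac\pi2n/\sqrt\tau$, and the middle one has $z$-length at most $2\log(\tau/n^2)$. The number of steps needed is therefore
$$O\Big(\frac{n\tau}\varepsilon\log\Big(2+\frac\tau{n^2}\Big)\Big).$$
By Proposition 3 and Theorem 1, this schedule is $\varepsilon$-tracking on $\mathcal M(n,\tau)$.

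On $\mathcal C(n,\tau)$, each of its steps moves the stationary distribution by at most $2\alpha/\tau$, by (3) and Proposition 4. Keep every $\tau$-th point and the last point, and apply Proposition 5. The resulting schedule does not depend on the chain, and its length has the same order.

For the lower bounds, the examples in Section 3.2 suffice when $\tau<400$. Otherwise, put
$$K=\big\lfloor\min\{n/4,\sqrt\tau/20\}\big\rfloor,\qquad m=\log\frac{\tau}{40K^2}>1.$$
For every $t\in[-m,0]$, Proposition 6 in Section 4 supplies a system in each class with at most $2K+2\le n$ states. That system forces at least $\tau/(24\varepsilon)$ indices to satisfy $|z(s_k)-t|<2/K$. Thresholds spaced $4/K$ apart give disjoint sets of indices, so
$$T\ge\frac{mK}{4}\cdot\frac{\tau}{24\varepsilon}.$$
If $\tau\le25n^2$, then $K\ge\sqrt\tau/40$. Otherwise $K\ge n/8$ and $m\ge\log(0.4\tau/n^2)\ge\frac12\log(2+\tau/n^2)$. In both cases $mK=\Omega(U)$. ∎

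**Comments on Theorem 2.** The schedule must move slowly in many places because it does not know where the system is sensitive. The next theorem measures how much that knowledge is worth.

**Theorem 3 (Main Result 3).** *Let $n\ge4$, $\tau\ge1$ and $0<\varepsilon\le1/60$, and put*
$$W=\min\{\sqrt\tau,\ \sqrt{n\log(2+\tau/n)},\ n\}.$$

*(a) Every member of $\mathcal C(n,\tau)$ has an $\varepsilon$-stable schedule of length $O(\tau W/\varepsilon)$. For some member, every $\varepsilon$-stable schedule has length $\Omega(\tau W/\varepsilon)$.*

*(b) If $n\ge\tau$, then for some member of $\mathcal M(n,\tau)$, every $\varepsilon$-tracking schedule has length $\Omega(\tau^{3/2}/\varepsilon)$.*

*Proof.* Let $\ell$ be the total variation length of the curve $s\mapsto\pi_s$. Cutting it into arcs of length at most $\varepsilon/2$ and applying Proposition 5 gives $T\le\tau(2\ell/\varepsilon+1)$. It remains to show that $\ell=O(W)$.

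Equation (3) and Proposition 3 give $\ell\le\pi\sqrt\tau$, and Proposition 4 gives $\ell\le n$. These suffice if $\tau\le2n$. Otherwise, let $\sigma=n/\tau$. By (3), each of $[0,\sigma]$ and $[1-\sigma,1]$ contributes at most $2\sqrt\tau\,\theta(\sigma)\le\pi\sqrt n$. By Proposition 4 and Cauchy–Schwarz, the middle interval contributes at most
$$\frac12\int_{|z|\le\log(\tau/n)}\sqrt{V(z)}\,dz\le\sqrt{n\log(\tau/n)}.$$
This proves the upper bound in (a).

For the lower bound, the first example in Section 3.2 suffices if $W<W_0=2\cdot10^4$. Otherwise, let $c=10^{-3}$ and $\Lambda=\log(2+\tau/n)$. Choose a power of two $M\in(cW/2,cW]$, and put $K=\lceil8M/\Lambda\rceil$. Then $M\ge8$ and
$$3MK\le24c^2W^2/\Lambda+3cW\le n.$$
Write $N=\min\{n,\tau\}$. We have $W^2/\Lambda^2\le3N$ and $N\ge W\ge W_0$, so
$$K^2\le128c^2W^2/\Lambda^2+2\le(384c^2+2/W_0)N\le N/1800.$$
Since $e^{8M/K}\le2+\tau/n$ and $N(2+\tau/n)\le3\tau$, we get $600K^2e^{8M/K}\le\tau$. Proposition 7 in Section 4 now gives $T\ge M\tau/(120\varepsilon)=\Omega(\tau W/\varepsilon)$.

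For (b), the second example in Section 3.2 suffices if $\tau<400$. Otherwise, let $K=\lfloor\sqrt\tau/20\rfloor$. In Proposition 6(ii), use one test of size $K$ for each threshold $-4i/K$ with integer $0\le i\le K/4$. There are at most $(K/4+1)(2K+1)\le\tau$ states. Each test forces $\tau/(24\varepsilon)$ indices into its own interval, and these intervals are disjoint. Hence $T\ge K\tau/(96\varepsilon)$. ∎

**Comments on Theorem 3.** When $n\ge\tau$, the schedule of Corollary 1 is optimal in the worst case, even against schedules designed for the given matrices. For chains with fixed $n\ge4$ and large $\tau$, knowing the matrices reduces the order from $\tau\log\tau/\varepsilon$ to $\tau/\varepsilon$.

## 4 Application of Adiabatic MDP: Queuing Systems

### 4.1 Queuing Theory Basics

Consider a discrete-time queue with arrival probability $p$ and service probability $q$. Away from the boundaries, its length rises by one with probability $p(1-q)$ and falls by one with probability $(1-p)q$. Varying $p$ is therefore a linear evolution, as in [2].

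A *test* of size $K$ and threshold $t\le0$ is such a queue with capacity $2K$ and $q=e^t/(1+e^t)$. It starts with $K$ packets and is absorbed when full or empty. Write $z=z(p)$, and let $D$ be its duration. Then
$$\Pr(\text{full})=\frac1{1+e^{-K(z-t)}},\qquad ED\le2e^{|t|}\min\Big\{K^2,\ K+\frac{2K}{|z-t|}\Big\}.\tag{12}$$
The first identity is the gambler's ruin formula, since the ratio of upward to downward probabilities is $e^{z-t}$. With $u=|z-t|/2$, the expected number of moves is $K\tanh(Ku)/\tanh u\le\min\{K^2,K(1+1/u)\}$. Each slot produces a move with probability at least $q\ge e^t/2$, which gives the second bound. The cases $z=t$ and $z=\pm\infty$ follow by taking limits.

We use two constructions.

**Restart.** Given a linear family of stochastic matrices $Q(s)$ and a distribution $\nu$, set
$$P(s)=\beta Q(s)+\rho e\nu.$$
Then $\gamma(P(s))\le\beta$ and $\pi_s=\rho\sum_{j\ge0}\beta^j\nu Q(s)^j$.

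**Recorder.** For an absorbing state $y$ of $Q$, add an absorbing state $y'$, and set $Q(y,y')=\rho$ and $Q(y,y)=\beta$. Apply the restart, with $\nu$ giving no mass to recorders. If $D$ is the original absorption time from $\nu$, then
$$\pi_s(y')=\kappa\,E[\beta^D;\text{ absorption at }y],\qquad\kappa=\frac\beta{1+\beta}\ge\frac13.\tag{13}$$
Moreover,
$$\mu_k(y')-\mu_{k-1}(y')=\rho\big(\beta\mu_{k-1}(y)-\mu_{k-1}(y')\big).$$
The right side vanishes when $\mu_{k-1}$ is replaced by any $\pi_s$. Hence, under an $\varepsilon$-stable schedule, every set $F$ of recorders satisfies
$$|\mu_k(F)-\mu_{k-1}(F)|\le2\rho\varepsilon.\tag{14}$$

### 4.2 Application to Single and Parallel Queues

**Proposition 6.** *Let $\varepsilon\le1/60$, and take a test with $p=s$ and $40e^{|t|}K^2\le\tau$. Consider either of the following situations.*

*(i) The full state has a recorder, the chain restarts at the initial state of the test, and the schedule is $\varepsilon$-stable.*

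*(ii) The test belongs to a disjoint union of tests with uniform restart. The reward is $1$ at full states and $0$ elsewhere, and the schedule is $\varepsilon$-tracking.*

*Then at least $\tau/(24\varepsilon)$ indices $k$ satisfy $|z(s_k)-t|<2/K$.*

*Proof.* Let $\varphi(s)=E[\beta^D;\text{full}]$. We first find numbers $a_k$ with
$$|a_k-\varphi(s_k)|\le3\varepsilon,\qquad|a_k-a_{k-1}|\le6\rho\varepsilon.\tag{15}$$
In case (i), let $a_k$ be the mass of the recorder divided by $\kappa$, and use (13) and (14).

In case (ii), let $h_s=(I-\beta Q(s))^{-1}r$. Then $h_s(\text{start})=\varphi(s)/\rho$ and $h_s(\text{empty})=0$. Also,
$$\Delta_k=\rho(\nu v_k)e-(I-\beta Q(s_k))(v_k-h_{s_k}),$$
so $\rho\,sp(v_k-h_{s_k})\le sp(\Delta_k)\le\varepsilon$. Thus $a_k=\rho\,(v_k(\text{start})-v_k(\text{empty}))$ satisfies (15).

By (12), $0\le\Pr(\text{full})-\varphi(s)\le\rho ED\le1/20$. Hence $a_k$ is within $1/10$ of $\Pr(\text{full})$ at $s_k$. In particular, $a_0\le0.1$ and $a_T\ge0.9$. By (15), the number of indices with $a_k\in[1/4,3/4]$ is at least
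$$\frac1{12\rho\varepsilon}-1\ge\frac{\tau}{24\varepsilon}.$$
At these indices $\Pr(\text{full})\in[0.15,0.85]$, so $K|z(s_k)-t|\le\log(17/3)<2$. ∎

### 4.3 Application to a Tree of Queues

To defeat a schedule designed for the chain, we arrange tests so that the stationary distribution locates the arrival probability.

**Proposition 7.** *Let $M\ge8$ be a power of two and $K\ge1$ an integer with $600K^2e^{8M/K}\le\tau$. There is a member of $\mathcal C(3MK,\tau)$ for which every $\varepsilon$-stable schedule, $\varepsilon\le1/60$, has $T\ge M\tau/(120\varepsilon)$.*

*Proof.* Put $w=4/K$ and $m=Mw$. Let $p$ vary linearly with $s$ from $1/(1+e^m)$ to $1/2$, so that $z=z(p)$ ranges over $[-m,0]$. Divide this interval into $M$ cells of width $w$.

Let $Q$ perform a binary search, using a test of size $K$ at each interior grid point. A full queue selects the upper half of the remaining interval, and an empty queue selects the lower half. Each end state of a test is identified with the start of the next test, or with a state representing the selected cell. Give every cell a recorder, and restart at the start of the first test. The number of states is $(M-1)(2K-1)+2M\le3MK$.

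Fix $z$, and sample the runs of all tests independently in advance. Let $\mathcal G$ be the event that every test with $|z-t|\ge w$ selects the side of $t$ containing $z$. By (12),
$$\Pr(\mathcal G^c)\le2\sum_{i\ge1}e^{-4i}<1/20.$$
On $\mathcal G$, the selected cell belongs to the set $N(z)$ of cells meeting $(z-w,z+w)$. This set has at most three elements.

We next bound the duration of the search. Fix a cell $[a,b]\in N(z)$. List the thresholds on its search path that are at most $a$, nearest first, with indices $i=0,1,\dots$. The gaps between them are distinct powers of two times $w$. So the $i$-th is at distance at least $(2^i-1)w$ from $a$, and at least $2^{i-1}w$ from $z$ when $i\ge2$. The same holds on the other side of the cell.

The path contains $\log_2M\le mK/4$ tests. In (12), use the bound $K^2$ for the two nearest thresholds on each side and the other bound for the rest. The expected durations along the path sum to at most
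$$2e^m\Big(4K^2+\frac{mK^2}4+2\sum_{i\ge2}\frac{2K}{2^{i-1}w}\Big)=2e^m\Big(5+\frac m4\Big)K^2\le10e^{2m}K^2.$$
Adding over the cells of $N(z)$, the total search time $D$ satisfies $E[D;\mathcal G]\le30e^{2m}K^2\le\tau/20$. Hence
$$E[\beta^D;\mathcal G]\ge\Pr(\mathcal G)-\rho E[D;\mathcal G]\ge0.9.$$
By (13), the recorders of $N(z)$ have stationary mass at least $0.9\kappa$. All other recorders together have mass at most $0.1\kappa$.

Now take an $\varepsilon$-stable schedule, with corresponding values $z_k$. Suppose $|z_k-z_l|\ge3w$. Then $N(z_k)$ and $N(z_l)$ are disjoint, so the set $F$ of recorders of $N(z_k)$ satisfies
$$\mu_k(F)-\mu_l(F)\ge0.8\kappa-2\varepsilon>1/5.$$
By (14), $|k-l|>1/(10\rho\varepsilon)$.

Thus $z_k$ changes by less than $3w$ over any $J=\lfloor1/(10\rho\varepsilon)\rfloor$ or fewer steps. It must travel the distance $Mw$, so
$$T\ge J(M/3-1)\ge\frac{\tau}{20\varepsilon}\cdot\frac M6.$$
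∎

## 5 Conclusions and Future Work

Under a mixing bound $\tau$ along a linear evolution, the optimal worst-case adiabatic time has order $\tau^{3/2}/\varepsilon$, both for Markov chains and for the stopping test of Value Iteration. For chains, we have also determined the dependence on the number of states, with and without knowledge of the matrices.

Two questions remain. The first is the optimal order for Value Iteration when $n<\tau$ and the schedule may depend on the MDP. The second is the optimal order when only the greedy rules must be $\varepsilon$-optimal. Our upper bounds apply to that weaker requirement, but our lower bounds do not.

## Appendix A: Additional Details on Proofs

**Proof of Proposition 1.** For any rule $d$ with stationary distribution $\pi^d$,
$$\pi^dr^d=\pi^d(r^d+P^dv-v)\le\pi^d(Lv-v),$$
with equality if $d$ is greedy. This proves the first assertion.

The map $L^\tau$ is continuous and piecewise affine, and each piece has a linear part of the form $P^{d_1}\cdots P^{d_\tau}$. Summing over the pieces of a line segment gives $sp(L^\tau u-L^\tau v)\le\frac12sp(u-v)$. In the same way, $L$ is nonexpansive in span. Thus $L^\tau$ has a unique fixed point $h$ modulo constants. Since $L$ commutes with $L^\tau$, we have $Lh=h+ge$. For every $v$,
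$$sp(v-h)\le sp(v-L^\tau v)+\tfrac12sp(v-h),$$
so $sp(v-h)\le2\tau\,sp(Lv-v)$. Taking $v=0$ gives $sp(h)\le2\tau$, and the second assertion follows. ∎

**Proof of Proposition 2.** The affinity $\sum_y\sqrt{p(y)p'(y)}$ equals $1-H(p,p')^2/2$. Consider the two laws of a path from a common initial state. Summing out coordinates from last to first shows that their affinity is at least
$$\prod_i\big(1-H(R_i,R_i')^2/2\big)\ge1-\tfrac12\sum_iH(R_i,R_i')^2.$$
Keeping only the final state gives (2).

Next,
$$\|\pi-\pi'\|\le\|\pi P^\tau-\pi'P^\tau\|+\|\pi'P^\tau-\pi'P'^\tau\|\le\tfrac12\|\pi-\pi'\|+\sqrt\tau H(P,P'),$$
which gives (3).

Finally, write $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. Multiply by $f-c$, sum, and apply Cauchy–Schwarz to obtain (4). ∎

**Proof of Proposition 3.** A row of a linear evolution is the image of a Bernoulli$(s)$ law under a fixed kernel. The vector of square roots of this law is $(\cos\theta,\sin\theta)$, which moves at unit speed in $\theta$. This proves the Hellinger bound. The entrywise bound holds because both $s'/s$ and $(1-s')/(1-s)$ are at most $e^{|z(s)-z(s')|}$.

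For a $C^3$ evolution, fix $(x,a)$ and let $p_y(\theta)=P(\sin^2\theta)(y|x,a)$ for all real $\theta$. Let $b_y=\sup|p_y''|$. Nonnegativity gives
$$0\le p_y(\theta)+up_y'(\theta)+b_yu^2/2\qquad\text{for all real }u.$$
Hence $(p_y')^2\le2b_yp_y$, which is Glaeser's inequality [15], and $\sqrt{p_y}$ is $\sqrt{b_y/2}$-Lipschitz. For $i=1,2$, integrating the next derivative gives $\sum_y\sup_s|P^{(i)}(s)(y|x,a)|\le2B$. Since
$$\frac{d^2}{d\theta^2}P(\sin^2\theta)=P''\sin^22\theta+2P'\cos2\theta,$$
we get $\sum_yb_y\le6B$. Summing the squared Lipschitz bounds proves the claim. ∎

**Proof of Proposition 4.** The Markov chain tree theorem [11] applies to any finite chain with a unique stationary distribution. It states that $\pi_s(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of the transition probabilities on their edges. Each tree has $n-1$ edges, so
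$$\pi_s(x)\propto\sum_{j=0}^{n-1}c_{x,j}\,s^j(1-s)^{n-1-j},\qquad c_{x,j}\ge0.$$
For $0<s<1$, $\pi_s$ is thus the first marginal of a pair $(X,J)$ whose law is proportional to $c_{x,j}e^{jz}$.

Let $V(z)=\operatorname{Var}J\le n^2/4$. Since $dEJ/dz=V(z)$, we have $\int V\le n-1$. Also,
$$\frac{d\pi_s(x)}{dz}=E\big[\mathbf 1_{\{X=x\}}(J-EJ)\big],$$
so $\|d\pi_s/dz\|\le\frac12E|J-EJ|\le\frac12\sqrt V$. Finally, let $J'$ be an independent copy of $J$. Since both are integers,
$$E|J-EJ|\le E|J-J'|\le E(J-J')^2=2V,$$
which gives the remaining bound. ∎
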